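# The Limits of Subquadratic Approximation for Capacitated Sum of Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacitated sum of radii problem asks for at most $k$ clusters of an $n$-point metric space that respect the capacities of their centers and have the least total radius. Jaiswal, Kumar and Yadav gave FPT algorithms with ratio $3+\varepsilon$ for uniform capacities and $4+\sqrt{13}+\varepsilon$ for non-uniform ones. These ratios have since been lowered to $2$ and $3$. We determine what a randomized algorithm can achieve when $k$ is fixed and it reads only $o(n^2)$ distances from an oracle. Our lower bounds are unconditional.

For uniform hard capacities the answer is $3$. Ratio $3+\varepsilon$ is achievable in $O(n\log n)$ time, and ratio $3-\varepsilon$ needs $\Omega(n^2)$ queries, already for $k=2$. For non-uniform hard capacities and $k\ge3$ the answer is $2k-1$, so no ratio independent of $k$ is possible.

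Uniform soft capacities have an intermediate regime. For the $L_p$ norm of the radii, $O(n\log^2 n)$ queries give ratio $(2^p+1)^{1/p}+\varepsilon$, and any constant below $(2^p+1)^{1/p}$ needs $\Omega(n^{3/2})$ queries. For the sum of radii the exponent $3/2$ is tight: $O(n^{3/2}\log n)$ queries give ratio $11/4+\varepsilon$. Ratio $7/3-\varepsilon$ needs $\Omega(n^2)$ queries when $k\ge3$. The two upper bounds for soft capacities count queries only, and use $n^{O(k)}$ computation.

## 1 Introduction

A center-based clustering of a metric space chooses $k$ centers and sends every point to one of them. The radius of a cluster is the largest distance from its center to one of its points. The $k$-center objective charges only for the largest radius, while the *sum of radii* objective charges for all of them. Charikar and Panigrahy [3] gave the first constant-factor approximation for the latter.

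In the capacitated version, a center at $x$ may serve at most $U_x$ points. This version has mostly been studied through fixed-parameter tractable (FPT) algorithms, which run in time $f(k)\cdot\mathrm{poly}(n)$. For uniform capacities, Inamdar and Varadarajan [11] obtained ratio $28$, Bandyapadhyay, Lochet and Saurabh [1] obtained $4+\varepsilon$, and Jaiswal, Kumar and Yadav [14] obtained $3+\varepsilon$. The algorithm of [14] also has ratio $(1+\varepsilon)(2^{2p-1}+1)^{1/p}$ for the $L_p$ norm of the radii.

For non-uniform capacities, the ratio went from $15+\varepsilon$ [1] to $4+\sqrt{13}+\varepsilon$ [14], then to $3+2\sqrt2+\varepsilon$ [7] and $5+\varepsilon$ [5]. Feng et al. [6] recently reached ratio $2$ for uniform capacities and $3$ for non-uniform ones. They showed that both are optimal for deterministic FPT algorithms unless $\mathsf{FPT}=\mathsf{W[1]}$.

These results leave the polynomial in $n$ unrestricted. FPT algorithms are meant for small $k$ and large $n$, where even reading all the distances can be too expensive. For $k$-center, avoiding this costs nothing, since Gonzalez's algorithm [9] attains the optimal ratio $2$ in $O(kn)$ time.

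We show that capacitated sum of radii behaves differently. The uniform-capacity algorithm of [14] can be made to run in near-linear time, but improving its ratio $3$ by any constant requires quadratically many queries. For non-uniform capacities, no subquadratic algorithm has a ratio independent of $k$.

### 1.1 Our Results and Techniques

Capacities are *hard* if the centers must be distinct, as in [14], and *soft* otherwise. The table summarizes our results for fixed $k\ge2$ and $\varepsilon>0$.

| Capacities | Objective | Upper bound | Lower bound on queries |
|---|---|---|---|
| uniform, hard | sum | $3+\varepsilon$ in $O(n\log n)$ time | $\Omega(n^2)$ for $3-\varepsilon$ |
| non-uniform, hard, $k\ge3$ | sum | $2k-1+\varepsilon$ in $O(n)$ time | $\Omega(n^2)$ for $2k-1-\varepsilon$ |
| uniform, soft | $L_p$ | $(2^p+1)^{1/p}+\varepsilon$ with $O(n\log^2n)$ queries | $\Omega(n^{3/2})$ for $(2^p+1)^{1/p}-\varepsilon$ |
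| uniform, soft | sum | $11/4+\varepsilon$ with $O(n^{3/2}\log n)$ queries | $\Omega(n^2)$ for $7/3-\varepsilon$, if $k\ge3$ |

The ratio of [14] arises as $2+1$. Their algorithm pays twice the optimum to cover the points with slightly overloaded balls. It pays the optimum once more for balls that remove the overload. It never has to locate an optimal cluster with very few points, and this lets us implement it by sampling. Conversely, we show that an algorithm unable to locate such clusters must make both payments.

**Theorem 1.** *Consider uniform hard capacities, and fix $p\ge1$ and $\varepsilon>0$.*

*(a) Every randomized $((2^p+1)^{1/p}-\varepsilon)$-approximation for the $L_p$ norm of the radii makes $\Omega(n^2)$ queries, even for $k=2$. For the sum of radii this ratio is $3-\varepsilon$.*

*(b) There is a randomized $(3+\varepsilon)$-approximation for the sum of radii with running time $2^{O(k\log(k/\varepsilon))}\,n\log n$. For the $L_p$ norm, the same time suffices for ratio $(1+\varepsilon)(2\cdot3^{p-1}+1)^{1/p}$.*

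The ratios in part (b) are those of [14] and [7]. The running time is the new part.

With non-uniform capacities, each small cluster that goes undetected can cost twice the optimum, and there may be $k-1$ of them. We match the resulting bound by choosing centers of highest capacity from suitable regions and exchanging points with a single cluster.

**Theorem 2.** *Consider the sum of radii with non-uniform hard capacities, and fix $k\ge3$ and $\varepsilon>0$.*

*(a) Every randomized $(2k-1-\varepsilon)$-approximation makes $\Omega(n^2/k)$ queries.*

*(b) There is a randomized $(2k-1+\varepsilon)$-approximation with running time $2^{O(k\log(k/\varepsilon))}\,n$.*

Both lower bounds use a center that can be opened only once. Under soft capacities we must hide that center as well. We place it among many candidates, each of which misses about $\sqrt n$ points, such that any two candidates miss a common point.

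The matching algorithm finds balls of the optimal radii that contain all the unknown optimal *centers*. An optimal cluster can then be served by enlarging the ball that contains its center, even if that ball was meant for another cluster. A counting argument shows that enough centers remain to repair the overloads.

**Theorem 3.** *Consider the $L_p$ norm of the radii with uniform soft capacities, and fix $p\ge1$ and $\varepsilon>0$.*

*(a) Every randomized $((2^p+1)^{1/p}-\varepsilon)$-approximation makes $\Omega(n^{3/2})$ queries, even for $k=2$.*

*(b) There is a randomized $((2^p+1)^{1/p}+\varepsilon)$-approximation that makes $2^{O(k\log(k/\varepsilon))}\,n\log^2n$ queries. Its running time is $(n/\varepsilon)^{O(k)}$.*

With about $n^{3/2}$ queries, one can find balls that miss only $\sqrt n$ points and then read all distances from those points. This suffices to beat $3$ for every $k$, but not to reach the FPT ratio $2$.

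**Theorem 4.** *Consider the sum of radii with uniform soft capacities, and fix $\varepsilon>0$.*

*(a) Every randomized $(7/3-\varepsilon)$-approximation makes $\Omega(n^2)$ queries, even for $k=3$.*

*(b) There is a randomized $(11/4+\varepsilon)$-approximation that makes $2^{O(k\log(k/\varepsilon))}\,n^{3/2}\log n$ queries. Its running time is $(n/\varepsilon)^{O(k)}$.*

We do not close the gap between $7/3$ and $11/4$, nor the gap in Theorem 1 for $p>1$. We also leave open whether the query bounds in Theorems 3(b) and 4(b) can be achieved as running times.

### 1.2 Preliminaries

An instance consists of a set $P$ of $n$ points, a metric $d$, an integer $k\ge2$ and integer capacities $U_x$. In the uniform case all capacities equal $U$. A solution opens at most $k$ centers at points of $P$ and assigns every point to a center, within the capacities. A center need not be assigned to itself. Under soft capacities several centers may share a location, each with its own capacity and radius. The cost is the $L_p$ norm of the vector of radii, with $p=1$ unless stated otherwise. We assume that a solution exists, so $U\ge n/k$ in the uniform case.

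The algorithm is given $n$, $k$ and the capacities. It learns one distance per query, at unit cost. An $\alpha$-approximation must output a solution of cost at most $\alpha\cdot\mathsf{OPT}$ with probability at least $2/3$. Query bounds are worst-case. The *row* of a point is the list of its $n$ distances, and $B(x,r)=\{y\in P:d(x,y)\le r\}$.

Given at most $k$ balls with capacities, a feasible assignment can be found, if one exists, in $O(kn)+2^{O(k)}$ time. To do so, group the points by the set of balls containing them and compute a maximum flow.

For the algorithms we assume $\varepsilon\le1$ and $n\ge8k^5$, since smaller instances can be solved exhaustively in $k^{O(k)}$ time. Fix an optimal solution with centers $o_1,\dots,o_k$ and clusters $C_1,\dots,C_k$, some possibly empty.

We describe one *trial* of each algorithm. A trial makes random guesses, all of which are right with probability $2^{-O(k\log(k/\varepsilon))}$, and our analysis assumes that they are right. The full algorithm runs $2^{O(k\log(k/\varepsilon))}$ trials. It abandons any trial that fails or exceeds its budget, and returns the cheapest feasible solution found.

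**Lemma 5.** *In $O(kn)$ time one can guess numbers $r_1,\dots,r_k$ such that $C_i\subseteq B(o_i,r_i)$ for all $i$ and $\|r\|_p\le(1+\varepsilon)\mathsf{OPT}$.*

*Proof.* Let $r^\star$ be the largest optimal radius. Gonzalez's algorithm finds $k$ points such that all of $P$ is within distance $\rho\le2r^\star$ of them. Among $\rho$ and the pairwise distances of these points, guess the largest value $\lambda$ that is at most $5r^\star$.

Take two points at distance $r^\star$. Their nearest Gonzalez points are at distance at most $r^\star+2\rho\le5r^\star$, and hence at most $\lambda$. It follows that $r^\star\le\lambda+2\rho\le3\lambda$.

If $\lambda=0$, all radii are zero. Otherwise guess each optimal radius rounded up to a multiple of $\varepsilon\lambda/(5k)$. There are $O(k/\varepsilon)$ choices per radius, and the total rounding error is at most $\varepsilon\lambda/5\le\varepsilon\,\mathsf{OPT}$. ∎

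For $J\subseteq[k]$ write $r(J)=\sum_{j\in J}r_j$, and put $S=r([k])$.

An *anchor* for index $j$ is a point $a_j$ with $d(a_j,o_j)\le r_j$. The ball $Z_j=B(a_j,2r_j)$ then contains $C_j$ and $o_j$. We write $I$ for the set of indices that have anchors, and $D=[k]\setminus I$.

A point is *loose* if it lies in $C_e$ for some $e\in D$. To *promote* a loose point is to guess this $e$ and make the point its anchor. A trial makes at most $k$ promotions. Any point outside $\bigcup_{j\in I}Z_j$ is loose, so by promoting such points we can ensure that the balls $Z_j$ cover $P$.

In the uniform case let $\gamma=1/(4k^2)$, and call $C_j$ *large* if $|C_j|\ge\gamma U/k$. The next lemma follows the opening steps of [1, 14].

**Lemma 6.** *For uniform capacities, in $O(kn)$ time and with probability $k^{-O(k)}$, one obtains distinct anchors such that:*

1. *the balls $Z_j$, $j\in I$, cover $P$;*
2. *every large cluster has an anchor, so at most $\gamma U$ points are loose;*
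3. *no anchor is the optimal center of a large cluster.*

*Proof.* A large cluster has at least $n/(4k^4)\ge2k$ points. So a uniformly random point lies in it, and is not an optimal center, with probability at least $1/(8k^4)$. Guess which clusters are large and sample such an anchor for each. Then promote uncovered points until none remains. An uncovered point differs from all earlier anchors and from the centers of all large clusters, since those are already covered. ∎

### 1.3 Related Work

Indyk [12] studied metric problems with fewer queries than the size of the distance matrix. Hiding a few entries of that matrix is a standard source of lower bounds. Examples for clustering include the bounds of Bateni et al. [2] for $k$-center and of Grunau and Rozhoň [10] for clustering with outliers. Our instances combine hidden entries with *saturation*, meaning capacities so tight that every center must carry load. Saturation also drives the conditional hardness results of [5, 6].

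For the uncapacitated sum of radii, Taziki and Vakilian [15] give an $O(\log n)$-approximation in $\tilde O(nk+k^3)$ time. Friggstad, Jamshidian and Vakilian [8] study a different query model with a weak and a strong oracle.

Section 4 uses Clarkson's reweighting method [4]. It also uses the idea of covering a sample first and then the points that were missed, which is familiar from sublinear set cover [13].

Sections 2, 3 and 4 prove part (b) of the four theorems. Section 5 proves the lower bounds and can be read independently of them.

## 2 Uniform Capacities

In this section we prove Theorem 1(b). The algorithm is that of [14], with its search for dense balls replaced by sampling. The enlargement in Step 2 gives the $L_p$ bound of [7]. A maximum over the empty set is $0$.

**Algorithm 1** (one trial).

1. Obtain radii and anchors from Lemmas 5 and 6.
2. For each $e\in D$, guess $\pi(e)\in I$ with $o_e\in Z_{\pi(e)}$. For $j\in I$, put $\rho_j=2r_j+\max\{r_e:\pi(e)=j\}$.
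3. Assign $P$ to the balls $B(a_j,\rho_j)$, allowing load $\lfloor(1+\gamma)U\rfloor$ if $j\in\pi(D)$ and load $U$ otherwise. Let $G_1,\dots,G_h$ be the resulting clusters with more than $U$ points.
4. Guess distinct indices $\sigma(1),\dots,\sigma(h)$ with $|G_t\cap C_{\sigma(t)}|\ge U/k^2$.
5. Sample $O(k^4\log n)$ points from each $G_t$ and query their rows. Let $L_t$ consist of the non-anchors $w$ for which $B(w,r_{\sigma(t)})$ contains at least a $2\gamma$ fraction of this sample.
6. Find distinct points $w_t\in L_t$ by bipartite matching. Open each $w_t$, and move to it $|G_t|-U$ points of $G_t\cap B(w_t,r_{\sigma(t)})$.

### 2.1 Analysis

**Lemma 7.** *With high probability, every step can be carried out and the output is feasible.*

*Proof.* For Step 3, assign each $C_j$ with $j\in I$ to $a_j$, and each $C_e$ with $e\in D$ to $a_{\pi(e)}$. This respects the radii. It respects the allowed loads because at most $\gamma U$ points are loose. Whichever assignment Step 3 finds, we have $h\le|\pi(D)|\le|D|$.

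For Step 4 we use the matching argument of [14]. Join $G_t$ to $C_i$ when they share at least $U/k^2$ points. If some $m$ of the sets $G_t$ had fewer than $m$ neighbors, their total size would be at most
$$(m-1)U+mk\cdot U/k^2\le mU.$$
This is impossible, since each has more than $U$ points. So $\sigma$ exists by Hall's theorem. Each $C_{\sigma(t)}$ is large, so $o_{\sigma(t)}$ is not an anchor.

By Hoeffding's inequality, with high probability Step 5 estimates the fraction of $G_t$ in each ball $B(w,r_{\sigma(t)})$ to within $\gamma$. For $w=o_{\sigma(t)}$ this fraction is at least $4\gamma/(1+\gamma)>3\gamma$. Hence $o_{\sigma(t)}\in L_t$, and the lists have distinct representatives.

Every $w\in L_t$ reaches at least $\gamma|G_t|\ge\gamma U\ge|G_t|-U$ points of $G_t$, so Step 6 removes all overload. The centers are distinct, and there are $|I|+h\le k$ of them. ∎

By convexity, $(2x+y)^p\le3^{p-1}(2x^p+y^p)$. Each $r_e$ enters at most one $\rho_j$, and $\sigma$ is injective. The $p$-th power of the cost is therefore at most
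$$\sum_{j\in I}\rho_j^p+\sum_{t}r_{\sigma(t)}^p\le(2\cdot3^{p-1}+1)\sum_{i}r_i^p .$$
A trial takes $k^{O(1)}n\log n+2^{O(k)}$ time. Rescaling $\varepsilon$ gives Theorem 1(b).

## 3 Non-uniform Capacities

We now prove Theorem 2(b), so capacities are hard and $k\ge3$. For $Q\subseteq P$, let $\mathrm{top}(Q)$ be the $k$ points of highest capacity in $Q$, with ties broken in a fixed order. If $|Q|<k$, it is all of $Q$.

**Lemma 8.** *Given sets $Q_i\ni o_i$ for $i\in[k]$, there are distinct points $c_i\in\mathrm{top}(Q_i)$ with $U_{c_i}\ge|C_i|$.*

*Proof.* Put $c_i=o_i$ whenever $o_i\in\mathrm{top}(Q_i)$. For any other $i$, the set $\mathrm{top}(Q_i)$ has $k$ points of capacity at least $U_{o_i}$, and we take one not yet used. ∎

The points $c_i$ can thus be guessed among at most $k^k$ possibilities.

### 3.1 Algorithm Description

**Algorithm 2** (one trial). Obtain radii from Lemma 5, and promote points until the balls $Z_j$ cover $P$. Then run the following steps, returning to Step 1 after every further promotion.

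1. Let $g\in I$ have the largest $r_g$. Put $Y=P\setminus\bigcup_{j\in I\setminus\{g\}}Z_j$ and $L=\mathrm{top}(Y)$.
2. Guess whether $L$ contains a loose point. If so, guess that point and promote it. Otherwise, guess whether more than half of $Y$ is loose. If so, promote a uniformly random point of $Y$, which is loose with probability more than $1/2$.
3. If $|I|\ge2$, guess which line of the table below applies to each index, and guess $j$ where it is needed. Guess centers as in Lemma 8, give them the listed radii, and compute an assignment.

   | Index | Region $Q$ | Radius |
   |---|---|---|
   | $j\in I$ | $B(a_j,r_j)$ | $3r_j$ |
   | $e\in D$, where $B(o_e,r_e)$ meets $Z_j$ for some $j\in I\setminus\{g\}$ | $B(a_j,2r_j+r_e)$ | $4r_j+3r_e$ |
   | $e\in D$, where $B(o_e,r_e)\subseteq Y$ | $Y$ | $2r_g$ |

4. If $I=\{g\}$, guess whether $o_g\in L$.
   - If so, guess $o_g$. If some point lies outside $B(o_g,r_g)$, promote it. Otherwise proceed as in Step 3, but give $g$ the region $\{o_g\}$ and the radius $r_g$.
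   - If not, take any two points of $L$. If some point is farther than $2r_g$ from one of them, promote it. Otherwise open just these two centers, each with radius $2r_g$.

### 3.2 Analysis

We have $Y\subseteq Z_g$, and every point of $Y$ either belongs to $C_g$ or is loose. So when the algorithm gets past Step 2,
$$L\subseteq C_g,\quad\text{and $Y$ contains at most $|C_g|$ loose points.}\tag{1}$$
In particular, the points promoted in Step 4 lie outside $C_g$ and are indeed loose.

**Lemma 9.** *The balls opened by Algorithm 2 admit a feasible assignment, and their radii sum to at most $(2k-1)S$.*

*Proof.* Consider Step 3 first. Each region contains the corresponding optimal center, so Lemma 8 applies. For an index $i$ in the first two lines of the table, the ball around $c_i$ contains $C_i$ by the triangle inequality. The ball around $c_g$ even contains $Z_g\supseteq Y$.

Let $D'$ be the set of indices in the third line. For these we exchange points, in the spirit of [1, 14]. For $e\in D'$ we have $c_e\in L\subseteq C_g$, so $B(c_e,2r_g)$ contains $C_g$. By (1), $\sum_{e\in D'}|C_e|\le|C_g|$. We can therefore give each such $c_e$ its own $|C_e|$ points of $C_g$, and send $C_e\subseteq Y$ to $c_g$ in return. Every center $c_i$ then has load exactly $|C_i|$.

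For $j\in I\setminus\{g\}$ we have $r_j\le r_g$, so $r_j\le S/2$. Thus every $e\in D$ receives radius at most $2S+3r_e$. Since $|D|\le k-2$, the total is at most
$$3S+2(k-2)S=(2k-1)S.$$

Now consider Step 4, where $Y=P$. In its first case $B(o_g,r_g)=P$. The same exchange works, and the total is $r_g+2(k-1)r_g\le(2k-1)S$.

In its second case both balls equal $P$. Since $o_g\notin L$, both centers have capacity at least $U_{o_g}\ge|C_g|$, which is at least $n/2$ by (1). The total is $4r_g$, which is at most $(2k-1)S$ because $k\ge3$. ∎

A trial takes $k^{O(1)}n+2^{O(k)}$ time. Apart from the radii, its $O(k)$ guesses and random choices each succeed with probability $k^{-O(1)}$. Replacing $\varepsilon$ by $\varepsilon/(2k)$ gives Theorem 2(b).

## 4 Soft Capacities

Here capacities are uniform and soft. Both algorithms start with Lemmas 5 and 6. Later promotions preserve the first two properties in Lemma 6, which are the only ones we need. The algorithms search exhaustively over tuples of at most $k$ centers, using distances already queried. This accounts for their running time.

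### 4.1 Two Tools

Consider a family of balls, each of capacity $U$. For a subfamily $\mathcal S$, let $Y_{\mathcal S}$ be the set of points that lie in no ball outside $\mathcal S$. By the deficiency form of Hall's theorem, the least number of points that must be left unserved is
$$\max_{\mathcal S}\big(|Y_{\mathcal S}|-|\mathcal S|\,U\big).\tag{2}$$
The first tool combines two imperfect assignments into a feasible one.

**Lemma 10.** *Suppose that some balls of the family are designated as* absorbers, *and that:*

*(i) all points can be assigned to balls containing them so that only absorbers receive more than $U$ points;*

*(ii) the non-absorbers alone can serve all but at most $U$ points within their capacities.*

*Then the family can serve all points within its capacities.*

*Proof.* If $\mathcal S$ has no absorber, (i) gives $|Y_{\mathcal S}|\le|\mathcal S|U$. Otherwise $\mathcal S$ has at most $|\mathcal S|-1$ non-absorbers, and (ii) gives $|Y_{\mathcal S}|\le(|\mathcal S|-1)U+U$. So (2) is zero. ∎

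The second tool certifies condition (ii) by sampling. Let $\mathcal F$ be the family of complements of unions of at most $2k$ balls. There are at most $n^2$ distinct balls, so $|\mathcal F|=n^{O(k)}$. Standard tail bounds and a union bound give the following facts, each with probability at least $1-n^{-3}$.

- A sample of $O(k\theta^{-2}\log n)$ points from any distribution on $P$ estimates the mass of every set in $\mathcal F$ to within $\theta$.
- A uniform sample of $O(k\sqrt n\log n)$ points meets every set in $\mathcal F$ that has more than $\sqrt n$ points.

We assume that all our samples have these properties. Once the rows of a sample are known, the estimates require no further queries. In particular, $O(k^3\log n)$ rows give the size of every set in $\mathcal F$ to within $n/(4k)\le U/4$.

Consider a tuple $v=(v_j)_{j\in I}$ with $v_j\in B(a_j,r_j)$. For $R\subseteq I$, let $\mathcal B(v,R)$ consist of the balls $B(v_j,r_j)$ for $j\in R$ and $Z_j$ for $j\in I\setminus R$. Call $v$ *balanced* if, for every $R$, the estimated value of (2) for $\mathcal B(v,R)$ is at most $U/2$. The algorithm can test this for every tuple.

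**Lemma 11.** *The tuple $(o_j)_{j\in I}$ is balanced. If $v$ is balanced, then every family $\mathcal B(v,R)$ can serve all but at most $U$ points.*

*Proof.* Each $Y_{\mathcal S}$ belongs to $\mathcal F$, so (2) is estimated to within $U/4$. This gives the second claim. For the optimal tuple, only the loose points need be left unserved, and there are at most $\gamma U\le U/4$ of them. This gives the first. ∎

### 4.2 Near-linearly Many Queries

Say that $v$ *misses* a point if the point lies outside $\bigcup_{j\in I}B(v_j,r_j)$.

**Lemma 12.** *With $k^{O(1)}n\log^2n$ queries and probability $k^{-O(k)}$, and possibly after further promotions, one obtains $O(k\log n)$ balanced tuples, together with their rows, one of which misses none of $o_1,\dots,o_k$.*

*Proof.* Let $\theta=1/(6k)$ and $\tau=\lfloor2k\log_2n\rfloor+1$. Give every point weight $1$, and repeat the following round $\tau$ times.

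Sample points in proportion to their weights, so as to estimate the weight fraction of every set in $\mathcal F$ to within $\theta/2$. Look for a balanced tuple whose missed points have estimated weight fraction at most $3\theta/2$.

- If there is one, record it, query its rows, and double the weight of every point it misses.
- If there is none, the optimal tuple misses more than a $\theta$ fraction of the weight. It misses only loose points, so a point drawn by weight is loose with probability more than $\theta$. Draw one, promote it, and start the procedure afresh.

There are at most $k$ fresh starts. In a run that completes $\tau$ rounds, each round multiplies the total weight by at most $1+2\theta$. A point missed by $m$ of the recorded tuples therefore satisfies $2^m\le n(1+2\theta)^\tau$, which gives
$$m\le\log_2n+3\theta\tau<\tau/k .$$
Hence fewer than $\tau$ of the recorded tuples miss an optimal center. ∎

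*Proof of Theorem 3(b).* Try every tuple from Lemma 12, and consider a tuple $v$ that misses no optimal center. Guess a map $\pi:[k]\to I$ with $d(o_i,v_{\pi(i)})\le r_{\pi(i)}$ for all $i$. Let
$$J=\{\pi^t(e):e\in D,\ t\ge1\}\subseteq I.$$
Then $\pi$ maps $J\cup D$ onto $J$. Let $M$ be the set of indices in $J$ with at least two preimages in $J\cup D$. Counting preimages gives $|M|\le|J\cup D|-|J|=|D|$.

For $j\in J$, put $b_j=\max\{r_i:i\in J\cup D,\ \pi(i)=j\}$. Open the following $|I|+|M|\le k$ balls:

- $Z_j$, for $j\in I\setminus J$;
- $B(v_j,r_j+b_j)$, for $j\in J$, designated an absorber if $j\in M$;
- a further ball $B(v_j,r_j)$, for $j\in M$.

We check the conditions of Lemma 10. For (i), send $C_j$ to $Z_j$ for $j\in I\setminus J$. Send $C_i$ to the enlarged ball of $\pi(i)$ for $i\in J\cup D$. Each ball contains the clusters sent to it, and only absorbers receive more than one cluster. For (ii), each ball of $\mathcal B(v,J)$ is contained in its own non-absorber, so Lemma 11 applies.

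Finally, $(r_j+b_j)^p\le2^{p-1}(r_j^p+b_j^p)$, and the numbers $b_j$ are the radii of distinct indices in $J\cup D$. The $p$-th power of the cost is thus at most
$$2^p\sum_{j\in I\setminus J}r_j^p+2^{p-1}\sum_{j\in J}r_j^p+2^{p-1}\sum_{i\in J\cup D}r_i^p+\sum_{j\in M}r_j^p\le(2^p+1)\sum_{i}r_i^p .$$
Rescaling $\varepsilon$ completes the proof. ∎

### 4.3 Improvement from $3$ to $11/4$

We now prove Theorem 4(b). We build two solutions. The first pays a factor $3$ on a certain set $M$ of indices and a factor $2$ elsewhere. The second pays $2$ on $M$ and $5$ elsewhere. The algorithm keeps the cheaper one.

**Lemma 13.** *With $k^{O(1)}n^{3/2}\log n$ queries and one guess among $k+1$ options, one obtains points $v_1,\dots,v_k$ such that $(v_j)_{j\in I}$ is balanced and the set $X_0=P\setminus\bigcup_{i\in[k]}B(v_i,r_i)$ contains no optimal center. The rows of all $v_i$ and of all points in $X_0$ are known.*

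*Proof.* Let $K$ be a uniform sample of $O(k\sqrt n\log n)$ points, and query its rows. Repeat the following $k+1$ times.

Choose $v\in P^k$ such that $(v_j)_{j\in I}$ is balanced and the $k$ balls $B(v_i,r_i)$ cover $K$. The optimal centers show that a choice exists. Query the rows of $v$. The uncovered set belongs to $\mathcal F$ and avoids the sample, so it has at most $\sqrt n$ points. Query their rows and add them to $K$.

The $k+1$ uncovered sets are pairwise disjoint, so one of them contains no optimal center. ∎

If $v_f$ is loose for some $f\in D$, we guess this, promote it and apply Lemma 13 again. We may therefore assume that no such $v_f$ is loose.

For $f\in D$, guess $h(f)\in I$ with $v_f\in C_{h(f)}$. For $j\in I$, put $h(j)=j$. For $e\in D$, guess $\pi(e)\in[k]$ with $d(o_e,v_{\pi(e)})\le r_{\pi(e)}$. For $i\in[k]$ and $j\in I$, define
$$s_i=r_i+\sum_{e\in D:\,\pi(e)=i}r_e,\qquad B_i=B(v_i,s_i),$$
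$$u_j=\Big(\sum_{i:\,h(i)=j}s_i\Big)-r_j,\qquad Z_j^+=B(a_j,2r_j+u_j).$$
Let $M=\{h(\pi(e)):e\in D\}$, so that $|M|\le|D|$. We use the following facts.

- **(F1)** $C_e\subseteq B_{\pi(e)}$ for every $e\in D$.
- **(F2)** $u_j\ge s_j-r_j\ge0$ for $j\in I$, and $u_{h(f)}\ge s_f$ for $f\in D$. Also $\sum_{j\in I}u_j=S+r(D)-r(I)=2r(D)$.
- **(F3)** If $h(i)=j$, then $d(a_j,v_i)+s_i\le2r_j+u_j$, and so $B_i\subseteq Z_j^+$.

The first two follow from the definitions. For the third, combine (F2) with $d(a_j,v_j)\le r_j$ when $i=j$, and with $d(a_j,v_i)\le2r_j$ when $i\in D$.

**Lemma 14.** *One can find a solution of cost at most $3r(M)+2r(I\setminus M)+2r(D)$.*

*Proof.* Open $Z_j^+$ for each $j\in I$, as an absorber if $j\in M$. Also open $B(v_j,r_j)$ for each $j\in M$. This uses at most $k$ balls, and the cost is as claimed by (F2).

For condition (i) of Lemma 10, send $C_j$ to $Z_j^+$ for $j\in I$. Send $C_e$ to $Z^+_{h(\pi(e))}$ for $e\in D$, as (F1) and (F3) allow. Condition (ii) follows from Lemma 11 with $R=M$. ∎

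**Lemma 15.** *With $O(kn)$ further queries, one can find a solution of cost at most $2r(M)+5r(I\setminus M)+5r(D)$.*

*Proof.* Form a directed graph on $I$, with an arc $i\to j$ when $C_i$ meets $Z_j^+$. Let $R\supseteq M$ be the set of indices reachable from $M$. Guess $R$, together with a forest of arcs that spans $R$, has root set $M$, and is directed away from the roots. For $g\in M$, let $T_g$ be the set of non-root vertices in the tree of $g$, and put
$$\rho_g=r_g+u_g+\sum_{j\in T_g}2(2r_j+u_j).$$

Let $Y=P\setminus\bigcup_{j\in I\setminus R}Z_j^+$. No arc leaves $R$, so $Y$ contains $\bigcup_{i\in R}C_i$. All other points of $Y$ are loose. Let $X=P\setminus\bigcup_{i\in[k]}B_i$. Then $X\subseteq X_0$, and $X$ has no loose point by (F1). The algorithm knows both $X$ and $Y$.

*Choosing the absorbers.* We look for points $(w_g)_{g\in M}$ such that:

1. the balls $B(w_g,\rho_g)$ cover $X\cap Y$;
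2. for every $f\in D$ with $h(f)\in R$, some $g$ satisfies $d(w_g,v_f)+s_f\le\rho_g$;
3. the estimated number of points of $Y$ outside these balls is at most $U/2$.

The set in condition 3 belongs to $\mathcal F$. All three conditions can be tested from rows already queried.

We claim that the choice $w_g=o_g$ satisfies them. The cluster $C_g$ lies within $r_g$ of $o_g$. If $f\in D$ has $h(f)=g$, then $d(o_g,v_f)+s_f\le r_g+u_g$ by (F2).

Next take a forest arc $i\to j$, and suppose that $C_i$ lies within $\lambda$ of $o_g$. Since $C_i$ meets $Z_j^+$, we have $d(o_g,a_j)\le\lambda+2r_j+u_j$. Hence $C_j$ lies within $\lambda+2(2r_j+u_j)$ of $o_g$. By (F3), the same quantity bounds $d(o_g,v_f)+s_f$ whenever $h(f)=j$.

Induction along the trees proves condition 2, and shows that the balls cover $\bigcup_{i\in R}C_i$. Only loose points of $Y$ can remain uncovered. These avoid $X$ and number at most $U/4$, which gives conditions 1 and 3. So the search succeeds. Fix any points $w_g$ that it finds.

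*Feasibility.* Open the absorbers $B(w_g,\rho_g)$ for $g\in M$, the balls $B_j$ for $j\in R$, and the balls $Z_j$ for $j\in I\setminus R$. This uses $|M|+|I|\le k$ balls. Condition (ii) of Lemma 10 follows from Lemma 11.

For condition (i), send $C_j$ to $Z_j$ for $j\in I\setminus R$. Send each other point to an absorber containing it, if there is one. The points left over are loose or are counted in condition 3, so there are at most $U/4+3U/4=U$ of them. It suffices to show that each leftover point $y$ lies in some $B_j$ with $j\in R$.

First, $y\in B_\ell$ for some $\ell$ with $h(\ell)\in R$. If $y\in C_e$ with $e\in D$, take $\ell=\pi(e)$. Otherwise $y\in Y$, and condition 1 gives $y\notin X$. So $y$ lies in some $B_\ell\subseteq Z^+_{h(\ell)}$, and $y\in Y$ forces $h(\ell)\in R$.

If $\ell$ belonged to $D$, condition 2 would put $y$ in an absorber. Hence $\ell\in I$, and $\ell=h(\ell)\in R$, as required.

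*Cost.* By (F2), the absorbers cost at most $r(M)+4r(R\setminus M)+4r(D)$. The balls $B_j$ cost at most $r(R)+r(D)$, and the balls $Z_j$ cost $2r(I\setminus R)$. These sum to at most the claimed bound. ∎

Average the bounds of Lemmas 14 and 15 with weights $3/4$ and $1/4$. Each of $r(M)$, $r(I\setminus M)$ and $r(D)$ gets coefficient $11/4$, so the cheaper solution costs at most $11S/4$. The guesses made in this subsection are all right with probability $k^{-O(k)}$. Rescaling $\varepsilon$ gives Theorem 4(b).

## 5 Hardness of Approximation with Few Queries

Each construction starts from a *blank* metric, which may itself be random. Shortening a few random distances gives a *planted* metric with a cheap solution. We then identify a small set $H$ of points such that every solution with no center in $H$ is expensive.

Run the algorithm on both metrics with the same random bits. The runs agree until a changed distance is queried. Its probability of finding a cheap solution on the planted metric is therefore at most
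$$\Pr[\text{the blank run queries a changed pair, or opens a center in }H].\tag{3}$$
This must be at least $2/3$. Below, $q$ is the query bound and $\eta\in(0,1)$ is a sufficiently small constant.

We use two simple facts about metrics. Any choice of distances from $\{a,2a\}$ is a metric. Also, suppose that the points of a set have identical distances, all at least $1$, to each point outside the set. Setting their mutual distances to $\eta$ then preserves the triangle inequality.

### 5.1 Hard Capacities

Let $n>3k$. The blank metric is a star. A point $b$ is at distance $1$ from $n-1$ leaves, and the leaves are at distance $2$ from each other.

To plant, choose $k-1$ disjoint triples of leaves uniformly at random, and set the distances inside each triple to $\eta$. Let $H$ be their union. We use two choices of capacities:

- *uniform:* $k=2$ and $U=n-3$;
- *non-uniform:* $U_b=n-3(k-1)$, and every leaf has capacity $3$.

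**Lemma 16.** *For either choice, the planted instance has $\mathsf{OPT}^p\le1+(k-1)\eta^p$. Every solution with no center in $H$ has $\mathrm{cost}^p\ge1+(k-1)2^p$.*

*Proof.* For the first claim, serve each triple from one of its points, and serve everything else from $b$.

Every solution has $k$ clusters with at least three points each. In the uniform case this holds because one center serves at most $n-3$ points. In the non-uniform case, the $k$ largest capacities sum to exactly $n$, so $k$ centers are open and all are full.

A cluster centered at a leaf therefore contains another leaf. If its center is outside $H$, its radius is $2$. At most one cluster is centered at $b$, and it has radius $1$. ∎

A fixed pair lies inside a triple with probability at most $3(k-1)/\binom{n-1}{2}$. A fixed point lies in $H$ with probability at most $3(k-1)/(n-1)$. The blank run is independent of the triples, so (3) is $O(kq/n^2+k^2/n)$. For large $n$ this forces $q=\Omega(n^2/k)$, which proves Theorems 1(a) and 2(a).

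### 5.2 Soft Capacities: the Bound $n^{3/2}$

Let $s\ge2$. The points form three sets of size $s^2$: the *candidates* $V$, the *fillers* $F$, and the *witnesses* $W=[s]\times[s]$. Put $n=3s^2$, $k=2$ and $U=n-2$.

Each candidate $u$ independently chooses a uniformly random pair $(i,j)\in[s]^2$. Its *cross* is the set of witnesses with first coordinate $i$ or second coordinate $j$. A cross has $2s-1\ge3$ points, and any two crosses intersect.

In the blank metric, a candidate is at distance $2$ from the points of its cross and at distance $1$ from all other points. Any two points of $F\cup W$ are at distance $2$.

To plant, choose a uniformly random candidate $o$ and shorten the distances to its cross to $1$. Independently choose a uniformly random pair of fillers $x,y$, and set $d(x,y)=\eta$. Let $H=\{o,x,y\}$.

**Lemma 17.** *The planted instance has $\mathsf{OPT}^p\le1+\eta^p$. Every solution with no center in $H$ has $\mathrm{cost}^p\ge2^p+1$, even under soft capacities.*

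*Proof.* For the first claim, serve $\{x,y\}$ from $x$ and all other points from $o$.

In any solution both clusters have at least two points. If neither center is in $H$, both radii are therefore at least $1$. It remains to find a witness at distance $2$ from both centers.

If both centers are candidates, take a point common to their crosses. If exactly one is, take a point of its cross different from the other center. If neither is, take any witness different from both. ∎

Call a candidate *exposed* if the blank run queries its distance to a point of its cross.

**Lemma 18.** *The expected number of exposed candidates is at most $6q/s$.*

*Proof.* At most $2q/s$ candidates are queried against more than $s/2$ witnesses.

Now consider a query between a witness and an unexposed candidate that has so far been queried against at most $s/2$ witnesses. Each earlier answer ruled out at most one value of $i$ and one value of $j$. Given the history, the candidate's pair $(i,j)$ is thus uniform on a product of two sets, each of size at least $s/2$. The query exposes it with probability at most $4/s$. Summing over the queries contributes at most $4q/s$. ∎

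The choices of $o$ and $\{x,y\}$ are independent of the blank run. Hence (3) is at most
$$\frac{6q}{s^3}+\frac{q}{\binom{s^2}{2}}+\frac4{s^2}.$$
This forces $q=\Omega(s^3)=\Omega(n^{3/2})$ and proves Theorem 3(a).

### 5.3 Soft Capacities: the Ratio $7/3$

We use two groups of points, each slightly too large for one center. In the planted metric, a hidden center in the first group takes over the excess of the second.

Let $m\ge3$. Let $A$ be the union of disjoint sets $V,F,W$ of size $m$ each. Add a set $L$ of $3m$ points and one more point $b$. Put $k=3$ and $U=3m-1$. Then $|A|=|L|=U+1$ and $n=2U+3$.

Each $u\in V$ independently chooses a uniformly random $w(u)\in W$. The blank distances are as follows.

- The point $b$ is at distance $1$ from $L$, at distance $3$ from $V$, and at distance $5$ from $F\cup W$.
- Any two points of $L$ are at distance $2$.
- Each $u\in V$ is at distance $2$ from every other point of $A$ except $w(u)$.
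- All remaining distances are $4$.

To plant, choose independently and uniformly a point $o\in V$, two distinct points $z_1,z_2\in L$, and a triple in $F$. Shorten $d(o,w(o))$, $d(o,z_1)$ and $d(o,z_2)$ to $2$. Set the distances inside the triple to $\eta$. Let $H$ consist of $o,z_1,z_2$ and the triple.

Both are metrics. Before the triple is contracted, the distances not involving $b$ lie in $\{2,4\}$. For triangles through $b$ we need
$$|d(b,x)-d(b,y)|\le d(x,y)\le d(b,x)+d(b,y).$$
The left side exceeds $2$ only between $L$ and $F\cup W$, where it equals $d(x,y)=4$. The right side is below $4$ only inside $L$, where it equals $d(x,y)=2$.

**Lemma 19.** *The planted instance has $\mathsf{OPT}\le3+\eta$. Every solution with no center in $H$ costs at least $7$, even under soft capacities.*

*Proof.* Serve the triple from one of its points. Let $o$ serve the other $U-2$ points of $A$, together with $z_1$ and $z_2$, at radius $2$. Let $b$ serve the remaining $U$ points at radius $1$. This proves the first claim.

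Now suppose that a solution with no center in $H$ costs less than $7$. Each of its three clusters has at least three points, and so has radius at least $1$. A cluster meeting $A$ has radius at least $2$.

Each of $A$ and $L$ meets at least two clusters, so some cluster $C$ meets both. One of the other two clusters also meets $A$, so their radii sum to at least $3$. Hence $C$ has radius less than $4$.

A center in $A\setminus H$ is at distance $4$ from all of $L$, and a center in $L\setminus H$ is at distance $4$ from all of $A$. So $C$ is centered at $b$, has radius $3$, and avoids $F\cup W$. The other two radii are then less than $4$ as well.

One of those two clusters meets $L$. It must be centered in $L\cup\{b\}$, so it too avoids $F\cup W$. The last cluster therefore contains all of $W$. But every point other than $o$ is at distance at least $4$ from some point of $W$, a contradiction. ∎

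We bound (3) as in Lemma 18. At most $2q/m$ points of $V$ are queried against more than $m/2$ points of $W$. Until then, each query from $u$ discovers $w(u)$ with conditional probability at most $2/m$. So the blank run queries the pair $(o,w(o))$ with probability at most $4q/m^2$.

Any fixed pair is one of the other five changed pairs with probability $O(1/m^2)$. Any fixed point lies in $H$ with probability $O(1/m)$. Thus (3) is $O(q/m^2+1/m)$, which forces $q=\Omega(n^2)$ and proves Theorem 4(a).

**Larger values of $k$.** The three lower bounds for uniform capacities extend to every larger fixed $k$. For each extra center, add a group of $U$ points at mutual distance $\eta$ and at distance $10$ from everything else. A solution of cost below $10$ must spend a center in each group, and these centers cannot serve the original points. The optimum grows by at most $k\eta$, and the number of points grows by a factor of at most $k$.
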